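# MINIMAX REGRET OF SLICED SEQUENTIAL DESIGN UNDER EFFECT SPARSITY AND IMBALANCE WITH NOISE-FREE GAUSSIAN PROCESS LOSSES

Claude

*Autonomous unpublished manuscript*

A computer model with many parameters is often calibrated by Bayesian optimization over a slice that contains only the influential ones. Jeong and Byon (2026) bounded the regret of this strategy for a loss that is a centered Gaussian process, is evaluated without noise, and has partial derivatives whose suprema obey sub-Gaussian tail bounds with parameter-specific weights. We determine the best regret that these assumptions permit. Suppose that the horizon $N$ is known and the second largest weight is not negligible relative to the largest. With a known kernel, the minimax expected average regret is an explicit function of the weights, up to constants that do not depend on $N$, the dimension or the weights. A new design that varies $O(\log N)$ parameters attains it. If $d$ parameters have unit weight, $2\le d\le\log_2N$, and the others are inert, the order is $d^2N^{-1/d}(\log N)^{1/d-1}$. For fixed $d$, the earlier bound can be as large as $N^{-1/(d+2)}$. We also strengthen the earlier bound for its own lower confidence bound design, and we show that this design can miss the optimal rate by a logarithmic factor. Finally, we find the optimal order at a fixed confidence level when the sorted weights are known but the kernel and the influential set are not.

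*Key words and phrases.* Bayesian optimization, Gaussian isoperimetry, minimax regret, parameter calibration, variable selection.

## 1. Introduction

Calibration adjusts the parameters of a simulator until its output agrees with field data. Each trial requires a simulation run, so the loss is commonly minimized by Bayesian optimization (BO) with a Gaussian process (GP) surrogate. Simulators such as building energy models have dozens of parameters. Usually few of them matter, and those that do matter to different degrees. These features are called *effect sparsity* and *effect imbalance*. They suggest searching a low-dimensional slice of the parameter space.

Jeong and Byon (2026) supported this strategy with a regret bound. They model the loss as a centered GP that is observed exactly, and they express importance through a tail bound on each partial derivative. Their theorem concerns the lower confidence bound (LCB) rule on a slice that is known in advance. It leaves open how much regret is unavoidable, how the whole profile of importance enters, and what can be done when the influential parameters are unknown.

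We address these questions under the same model. All of our rates come from one sequence $\varepsilon_0\ge\varepsilon_1\ge\cdots$, where $\varepsilon_i$ is the importance-weighted diameter of a cell after the parameter space has been halved $i$ times in the best way. With $N$ evaluations, we prove the following.

- The sliced LCB design satisfies a bound that implies the earlier one. With a suitable exploration schedule, its average regret is at most of order $\varepsilon_{\lfloor\log_2N\rfloor}$, computed on the slice, plus the weights left outside the slice and a term of order $(\log N)/N$.
- If the kernel and $N$ are known, a new design attains the expected average regret $\Psi_N=\max_{1\le u\le j}(u/j)\,\varepsilon_{j+u}$, where $2^j\approx N/\log N$. No design does better in the worst case.
- If only the sorted weights and the tail constants are known, the optimal order at a fixed confidence level is $\varepsilon_{\lfloor\log_2N\rfloor}$. Ignorance of which parameters are influential does not change this order.

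The last two upper bounds contain additive terms of order $\mathrm{polylog}(N)/N$. They match the lower bounds unless one weight dominates all others by a factor close to $N$.

For a fixed number $d\ge2$ of equally influential parameters, $\Psi_N$ lies below the classical Lipschitz rate $N^{-1/d}$. A Lipschitz function can hide its minimum in one cell, but a GP with a known kernel cannot. Once posterior variances are small, a well-chosen fraction of the cells contains a nearly minimal value, and the other cells need not be visited. The main difficulty is to exploit this at all resolutions at once without losing a factor that depends on the dimension or the weights.

Section 2 recalls the earlier theorem, and Section 3 discusses related work. Section 4 gives the designs and the regret bounds, which Section 5 evaluates for several importance profiles. Section 6 concludes. The proofs are in the Supplementary Material that follows the references.

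## 2. Motivating result

Suppose that $d_I$ of the $D$ parameters are influential, with weights at most $\alpha_{\max}$, and that the others have weights at most $\rho_{\max}$. Let $b,c$ be the tail constants of Assumption 4.1 below, and put $\xi_n=\alpha_{\max}Dn^2b\sqrt{\log(8Dc/\delta)}$. Jeong and Byon (2026) fix the noninfluential parameters and run LCB with

$$\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+2d_I\log\xi_n+2(D-d_I)\log\Big(1+\frac{\rho_{\max}}{\alpha_{\max}}\xi_n\Big).$$

Their Theorem 4.1 states that, with probability at least $1-\delta$, the cumulative regret $R_N$ satisfies

$$\frac{R_N}{N}\le2\sqrt{\frac{C_1\beta_N\gamma_N}{N}}+\frac{\pi^2}{3N}+\rho_{\max}b\sqrt{\log\frac{8Dc}{\delta}}\,(D-d_I).\tag{1}$$

Here $\gamma_N$ is the maximum information gain for a nugget $\tilde\sigma^2$, and $C_1=8/\log(1+\tilde\sigma^{-2})$.

The first term of (1) never decays faster than $N^{-1/2}$, although the evaluations are exact. The last term does not decay at all. Imbalance enters only through the two maxima $\alpha_{\max}$ and $\rho_{\max}$, and no lower bound accompanies the result.

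## 3. Literature review

Bound (1) adapts the analysis of Srinivas et al. (2010) along the lines of Shen and Kingsford (2023). Related bounds with a residual term appear in Li et al. (2017) and Song et al. (2022), and Hoang et al. (2025) report a sublinear bound for Lasso-based selection. These works do not identify the minimax rate under coordinatewise derivative bounds.

For particular kernels, exact evaluations allow fast rates. De Freitas, Smola and Zoghi (2012) obtain nearly exponential convergence for smooth stationary priors. Iwazaki (2025) bounds sums of posterior standard deviations for squared exponential and Matérn kernels; see also Liu (2027). Such results use properties of the kernel that the derivative condition does not supply. For deterministic Lipschitz functions of $d\ge2$ variables, the minimax average regret has order $N^{-1/d}$ (Gokcesu and Gokcesu (2022)).

The closest work on classes of Gaussian priors concerns simple regret. Grünewälder et al. (2010) give upper and lower bounds for Hölder covariances that differ by a logarithmic factor. Our main lower bound uses their idea of independent Gaussian bumps. Wüthrich, Schölkopf and Krause (2021) show that a Gaussian prior allows a good value to be found while only a small part of a finite domain is visited. De et al. (2024) approximate the supremum of a GP by a maximum of few shifted variables. Our pruning lemma has a similar purpose, but it retains a prescribed number of blocks and allows arbitrary means.

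Several ingredients of our designs are borrowed. The numbers $\varepsilon_i$ are a form of the entropy numbers of a diagonal operator (Carl (1981)). Algorithm 1 uses the probability of improvement (Kushner (1964)) and a block version of the multipoint criterion of Ginsbourger, Le Riche and Carraro (2010). Algorithm 2 ties parameters by hashing, as do Nayebi, Munteanu and Poloczek (2019). It locates parameters by bisection, as do Bettonvil and Kleijnen (1997), DeVore, Petrova and Wojtaszczyk (2011) and Chen, Castro and Krause (2012).

## 4. Methodology

**4.1. Problem formulation.** Let $f$ be the loss on $\Theta=[0,1]^D$, and put $L_k=\sup_\Theta|\partial f/\partial\theta_k|$.

ASSUMPTION 4.1. *The loss $f$ is a centered GP with continuously differentiable paths, and it is evaluated without noise. For some $b>0$, $c\ge1$ and weights $a_1\ge\cdots\ge a_D\ge0$ with $a_1>0$,*

$$P(L_k>b\,a_kt)\le c\,e^{-t^2}\qquad\text{for all }t>0\text{ and all }k.$$

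This is Assumption A.2 of Jeong and Byon (2026), read for all thresholds as their proof requires, with $a_k$ standing for their $\alpha_k$ or $\rho_k$. We need neither stationarity nor a gap between two groups of weights. The ordering of the weights is only a notational convention.

A *design* chooses $\theta_n$ from the earlier observations and independent randomization. Its regret is $R_N=\sum_{n\le N}\{f(\theta_n)-\min_\Theta f\}$, where $N\ge2$. We write $\mu_n$ and $\sigma_n$ for the exact posterior mean and standard deviation after $n$ evaluations, and we set $\kappa=b\sqrt{\log(ec)}$. The symbols $C$, $c_0$, $c_1$, $\lesssim$ and $\asymp$ involve only positive universal constants unless we say otherwise.

**4.2. Importance quantification via dyadic partitions.** For an integer $i\ge0$, define

$$\varepsilon_i=\min\Big\{\sum_{k=1}^Da_k2^{-q_k}:\ q_k\in\{0,1,\dots\},\ \sum_kq_k=i\Big\}.\tag{2}$$

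Start from $q(0)=0$, and obtain $q(i+1)$ from $q(i)$ by adding one to a coordinate with the largest $a_k2^{-q_k(i)}$. This rule collects the $i$ largest possible reductions of the sum, so $q(i)$ attains (2).

Let $\Pi_i$ be the partition of $\Theta$ that cuts axis $k$ into $2^{q_k(i)}$ equal intervals. The partitions are nested, and $\Pi_i$ has $2^i$ cells. We say that $\Pi_i$ *splits* parameter $k$ if $q_k(i)\ge1$. For a set $I$ of parameters containing a positive weight, $\varepsilon_i(I)$ and $\Pi_i(I)$ are defined in the same way from the weights in $I$.

Let $J=\lfloor\log_2N\rfloor$, and let $j$ be the least positive integer with $j2^j\ge N$. Then $j\asymp\log N$, $j-1\le J\le2j$ and $N\le j2^j\le4N$. The optimal rate for a known kernel will be

$$\Psi_N=\max_{1\le u\le j}\ \frac uj\,\varepsilon_{j+u}.\tag{3}$$

Lemma A.1 shows that $\varepsilon_J/(4j)\le\Psi_N\le\varepsilon_J$.

**4.3. Sliced sequential designs.** The *sliced LCB design* on $I$ fixes the parameters outside $I$ at the values of a reference point $\theta_0$. It takes $\theta_n$ to minimize $\mu_{n-1}-\sqrt{\beta_n}\,\sigma_{n-1}$ over the resulting slice. This is the design analyzed by Jeong and Byon (2026).

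Algorithm 1 adds a pruning step. In it, $\mu$, $\sigma$ and $m$ denote the current posterior mean, posterior standard deviation and smallest observed loss. The constant $C_0\ge1$ is the universal constant of Lemma A.3. Both algorithms below are cut off after $N$ evaluations.

---

**Algorithm 1** Pruned sliced design

**Input:** $N$, the kernel, the weights, $b$ and $c$. Set $M=2^j$, $\lambda=\kappa\Psi_N$, $B=64C_0$ and $s=B\lambda\sqrt j$.

1. Form a grid $\Gamma$ with one point in each cell of $\Pi_{2j}$. Fix the parameters that $\Pi_{2j}$ does not split at $\theta_0$.
2. Evaluate a minimizer of $\mu-8\sqrt j\,\sigma$ over $\Gamma$. Repeat until a point has been evaluated whose $\sigma$, just before its evaluation, was at most $s/3$. Then set $\Gamma_1=\{x\in\Gamma:\sigma(x)\le s\}$.
3. While some $x\in\Gamma_1$ has $\mu(x)-\sqrt j\,\sigma(x)<m-\lambda$, evaluate such a point. Denote the final values of $\mu,\sigma,m$ by $\bar\mu,\bar\sigma,\bar m$.
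4. For each $u\in\{1,2,4,\dots\}$ with $u\le j$, let $U_u=\{x\in\Gamma_1:s/(2u)<\bar\sigma(x)\le s/u\}$. Call the nonempty intersections of $U_u$ with the cells of $\Pi_{j+u}$ *blocks*. If there are at most $M$ blocks, set $S_u=U_u$. Otherwise, let $S_u$ be a union of $M$ blocks that minimizes the posterior expectation of $\min_{S_u}f$. Put $S=\bigcup_uS_u$.
5. While $\min_S(\mu-4\sqrt j\,\sigma)<m$, evaluate a minimizer. Leave this step as soon as a point has been evaluated whose $\sigma$, just before its evaluation, was at most $s/j$.
6. Repeat the best observed point in all remaining rounds.

---

Algorithm 2 uses no kernel and is not told which parameter has which weight. For $1\le i\le J$, let $D_i$ be the number of parameters split by $\Pi_i$, and set

$$\delta_i=\frac{\delta}{8(J-i+1)^2},\qquad e_i=b\,\varepsilon_i\sqrt{\log\frac{ec}{\delta_i}},\qquad t_i=\frac{2e_i}{D_i},\qquad n_i=\Big\lceil2^i\log\frac1{\delta_i}\Big\rceil.$$

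These numbers depend on the weights only through their sorted list.

---

**Algorithm 2** Sliced design with learned importance

**Input:** $N$, $\delta$, $b$, $c$ and the sorted weights. Let $H$ be the least power of two with $H\ge2J^2/\delta$.

1. Assign each parameter $k$ an independent uniform label $h(k)\in\{1,\dots,H\}$. Work with $g(x)=f(x_{h(1)},\dots,x_{h(D)})$ on $[0,1]^H$. Set $p_1=\cdots=p_H=0$. The *learned partition* cuts axis $l$ into $2^{p_l}$ equal intervals.
2. For $i=1,\dots,J$, draw $n_i$ independent uniform candidates in $[0,1]^H$.
   - If $i=1$, evaluate all of them.
   - If $i>1$, take the candidates $x$ in turn. Evaluate $x$ only if its current learned cell contains a survivor $y$ of level $i-1$. If then $g(x)-g(y)>3e_{i-1}$, call Search$(y,x,t_{i-1})$, and add one to $p_l$ for the index $l$ returned, if any.
   - The survivors of level $i$ are its evaluated candidates whose values are within $3e_i$ of the best of them.
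3. Repeat the best observed point in all remaining rounds.

**Search$(y,x,t)$.** Let $x^{(l)}$ take its first $l$ coordinates from $x$ and the others from $y$. The *increment* of an index interval $(l,l']$ is $g(x^{(l')})-g(x^{(l)})$. Starting from $(0,H]$, bisect every interval of length above one whose increment exceeds $t$. Each bisection costs one evaluation. Return the index in an interval of length one whose increment exceeds $t$, if one is found.

---

**4.4. Regret bound analysis.** We begin with the original design.

THEOREM 4.1. *Suppose that Assumption 4.1 holds and the kernel is known. Let $\delta\in(0,1)$, and let $I$ contain a positive weight.*

*(a) Let $i_n\ge0$ be integers and let $\beta_n\ge2\log\{2^{i_n}\pi^2n^2/(3\delta)\}$. With probability at least $1-\delta$, the sliced LCB design on $I$ satisfies*

$$R_N\le2\sum_{n=1}^N\sqrt{\beta_n}\,\sigma_{n-1}(\theta_n)+b\sqrt{\log\frac{2ec}{\delta}}\,\Big[\sum_{n=1}^N\varepsilon_{i_n}(I)+N\sum_{k\notin I}a_k\Big].\tag{4}$$

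*If $i_1=0$, the term $n=1$ may be omitted from the first sum.*

*(b) With $\beta_n=2\log\{\pi^2n^3/(3\delta)\}$, it satisfies, with probability at least $1-\delta$,*

$$\frac{R_N}{N}\le C\kappa\sqrt{\log\frac2\delta}\,\Big[\varepsilon_J(I)+\frac{a_1\log N}{N}\Big]+b\sqrt{\log\frac{2ec}{\delta}}\sum_{k\notin I}a_k.\tag{5}$$

Part (a) implies (1) under two conventions implicit in the earlier proof, namely that prior variances are at most one and that $\xi_1\ge1$. The schedule of Section 2 permits $i_n=\lceil d_I\log_2\xi_n\rceil$. Then $\varepsilon_{i_n}(I)\le2\alpha_{\max}d_I/\xi_n$, so the middle sum in (4) contributes at most $\pi^2/3$.

Exact posterior variances are no larger than those computed with a nugget. Hence $\sum_n\sigma_{n-1}^2(\theta_n)\le C_1\gamma_N/4$ by Lemmas 5.3 and 5.4 of Srinivas et al. (2010), and the first term of (1) is halved. In the last term, $\rho_{\max}(D-d_I)$ becomes the sum of the actual weights and the logarithm of $D$ disappears. Kernel-specific bounds, such as those of Iwazaki (2025), can also be inserted in (4).

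The next theorem is our main upper bound.

THEOREM 4.2. *Suppose that Assumption 4.1 holds and that the kernel, the weights, $b$, $c$ and $N$ are known. Algorithm 1 varies at most $2\lceil\log_2N\rceil$ parameters and satisfies*

$$\frac{E R_N}{N}\le C\kappa\Big[\Psi_N+\frac{a_1\log N}{N}\Big].\tag{6}$$

*For each $\delta\in(0,1)$, a design on the same slice has $R_N/N$ at most $C\log(2/\delta)$ times the right side of (6), with probability at least $1-\delta$.*

Unlike (1), this bound tends to zero for every fixed set of weights, even if all of them are positive. We next drop the knowledge of the kernel and of the influential set.

THEOREM 4.3. *Suppose that Assumption 4.1 holds for some unknown ordering of the parameters, and let $\delta\in(0,1)$. Given only $N$, $\delta$, $b$, $c$ and the sorted weights, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$\frac{R_N}{N}\le C\kappa\Big(\log\frac2\delta\Big)^{3/2}\Big[\varepsilon_J+\frac{\varepsilon_0(\log N)^3}{N}\Big].\tag{7}$$

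The dimension enters (7) only through the weights, so adding inert parameters costs nothing. The leading terms of (5), (6) and (7) cannot be improved.

THEOREM 4.4. *Fix $N$, $D$, the weights, $b>0$ and $c\ge2$. Each prior below satisfies Assumption 4.1 and has an infinitely differentiable kernel.*

*(a) There is a prior under which every design, even one that knows the prior, has $P(R_N/N\ge c_1b\Psi_N)\ge1/4$.*

*(b) For every design that is not given the kernel, there is a prior under which $P(R_N/N\ge c_1b\,\varepsilon_J)\ge1/8$.*

*(c) For every $I$ containing a positive weight, there is a prior under which the sliced LCB design on $I$, with any schedule allowed in Theorem 4.1(a), has $P(R_N/N\ge c_1b\,\varepsilon_J(I))\ge1/8$.*

*(d) For every $I$ and $\theta_0$, there is a prior under which every design confined to the slice has $R_N/N\ge bz\sum_{k\notin I}a_k/\sqrt8$ with probability at least $P(Z>z)$, for all $z>0$. Here $Z$ is standard normal.*

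COROLLARY 4.5. *Let $c\ge2$, $D\ge2$ and $a_2\ge a_1\min\{1,(\log N)^6/N\}$. Then*

$$c_1b\,\Psi_N\le\sup_{\text{priors}}\ \inf_{\text{designs}}\ \frac{ER_N}{N}\le C\kappa\,\Psi_N,$$

*where the priors range over Assumption 4.1. Now consider designs that are given $N$, $b$, $c$ and the sorted weights but not the kernel, and fix $\delta<1/8$. The best bound on $R_N/N$ that they can guarantee with probability $1-\delta$ is $b\,\varepsilon_J$, up to factors depending only on $c$ and $\delta$. This holds whether or not they are told which parameter has which weight.*

## 5. Examples

Table 1 evaluates the two optimal rates for four importance profiles.

TABLE 1. *Orders of the rates in Corollary 4.5 (the constants in the third row depend on $p$)*

| Weights | $\Psi_N$ (kernel known) | $\varepsilon_J$ (kernel unknown) |
|---|---|---|
| $d$ weights $\alpha$ with $2\le d\le\log_2N$; the others zero | $\alpha d^2N^{-1/d}(\log N)^{1/d-1}$ | $\alpha dN^{-1/d}$ |
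| As above, but $D-d\ge4j$ further weights equal $\rho\le\alpha$ | first row $+\ \rho(D-d)$ | first row $+\ \rho(D-d)$ |
| $a_k=k^{-p}$, $p>1$, $D\ge4j$ | $(\log N)^{1-p}$ | $(\log N)^{1-p}$ |
| $a_k=2^{-k}$, $D\ge4j$ | $2^{-\sqrt{2\log_2N}}$ | $\sqrt{\log N}\;2^{-\sqrt{2\log_2N}}$ |

In the first row, $\varepsilon_i\asymp\alpha d2^{-i/d}$, and the maximum in (3) is reached, up to a constant, at $u\asymp d$. In the second row, $\Pi_{2j}$ leaves at least half of the weak parameters unsplit. In the third row, the parameters left unsplit give the lower estimate. The choice $q_k=\lceil p\log_2(r/k)\rceil$ for $k\le r$, with $r$ a small multiple of $j$, gives the upper estimate. In the last row, $\varepsilon_i\asymp\sqrt i\,2^{-\sqrt{2i}}$ for $1\le i\le2j$, and the maximum is reached at $u\asymp\sqrt j$.

The first row shows a polynomial improvement over (1). Fix $d$ and the constants, and take the prior (A.9) with $K\asymp N^{d/(d+2)}$ bumps. Its variance at each bump center has order $K^{-2/d}/\log K$. Placing $\lfloor N/K\rfloor$ points near every center gives $\gamma_N\gtrsim K/\log K$, so the first term of (1) is at least of order $N^{-1/(d+2)}$. By Theorem 4.4(c), the LCB design itself is slower than Algorithm 1 by a factor of order $(\log N)^{1-1/d}$ in the worst case.

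The second row explains the residual in (1). When there are at least $4j$ weak parameters, a term of order $\rho(D-d)$ is unavoidable for every design, sliced or not. The factor $\sqrt{\log D}$ attached to it in (1) is unnecessary.

## 6. Conclusion

Under coordinatewise sub-Gaussian derivative bounds and exact evaluations, the sequence (2) determines the minimax regret, unless a single weight dominates as excluded in Corollary 4.5. A slice of dimension $O(\log N)$ always suffices. Knowing the kernel can save a logarithmic factor, whereas knowing the influential set does not change the order when the kernel is unknown.

These are worst-case statements, and a particular smooth prior may allow much smaller regret. The constants are not optimized, and Step 4 of Algorithm 1 is a combinatorial problem whose computational cost we have not addressed. We do not claim that the additive terms or the dependence on $\delta$ in (6) and (7) are sharp. Noisy evaluations and the expected improvement rule are not covered.

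## 7. Significance statement

Restricting calibration to a few important parameters is common practice. For exactly evaluated losses modeled by Gaussian processes, this study quantifies the worst-case loss that a given importance profile and simulation budget impose. It also shows that the important parameters can be found during the search at only a small additional cost.

## REFERENCES

- BETTONVIL, B. and KLEIJNEN, J. P. C. (1997). Searching for important factors in simulation models with many factors: Sequential bifurcation. *European J. Oper. Res.* **96** 180–194.
- CARL, B. (1981). Entropy numbers of diagonal operators with an application to eigenvalue problems. *J. Approx. Theory* **32** 135–150.
- CHEN, B., CASTRO, R. and KRAUSE, A. (2012). Joint optimization and variable selection of high-dimensional Gaussian processes. arXiv:1206.6396.
- DE, A., NADIMPALLI, S., O'DONNELL, R. and SERVEDIO, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
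- DE FREITAS, N., SMOLA, A. and ZOGHI, M. (2012). Exponential regret bounds for Gaussian process bandits with deterministic observations. arXiv:1206.6457.
- DEVORE, R., PETROVA, G. and WOJTASZCZYK, P. (2011). Approximation of functions of few variables in high dimensions. *Constr. Approx.* **33** 125–143.
- GINSBOURGER, D., LE RICHE, R. and CARRARO, L. (2010). Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems* 131–162. Springer.
- GOKCESU, K. and GOKCESU, H. (2022). Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions. arXiv:2206.02383.
- GRÜNEWÄLDER, S., AUDIBERT, J.-Y., OPPER, M. and SHAWE-TAYLOR, J. (2010). Regret bounds for Gaussian process bandit problems. In *AISTATS* 273–280.
- HOANG, V. V. et al. (2025). High dimensional Bayesian optimization using Lasso variable selection. arXiv:2504.01743.
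- IWAZAKI, S. (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.
- JEONG, C. and BYON, E. (2026). Explainable parameter calibration via importance-driven sequential design with an application to building energy systems. *Ann. Appl. Stat.* With supplement.
- KUSHNER, H. J. (1964). A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *J. Basic Eng.* **86** 97–106.
- LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer.
- LI, C., GUPTA, S., RANA, S., NGUYEN, V., VENKATESH, S. and SHILTON, A. (2017). High dimensional Bayesian optimization using dropout. In *IJCAI* 2096–2102.
- LIU, Y. (2027). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
- NAYEBI, A., MUNTEANU, A. and POLOCZEK, M. (2019). A framework for Bayesian optimization in embedded subspaces. In *ICML*.
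- SHEN, Y. and KINGSFORD, C. (2023). Computationally efficient high-dimensional Bayesian optimization via variable selection. In *AutoML*. arXiv:2109.09264.
- SONG, L., XUE, K., HUANG, X. and QIAN, C. (2022). Monte Carlo tree search based variable selection for high dimensional Bayesian optimization. arXiv:2210.01628.
- SRINIVAS, N., KRAUSE, A., KAKADE, S. M. and SEEGER, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML* 1015–1022.
- WÜTHRICH, M., SCHÖLKOPF, B. and KRAUSE, A. (2021). Regret bounds for Gaussian-process optimization in large domains. arXiv:2104.14113.

# SUPPLEMENTARY MATERIAL

## A. Preliminary lemmas

Let $\bar\Phi$ be the standard normal upper tail, and let $z(\cdot)$ be its inverse. We use three classical facts (Ledoux and Talagrand (1991), Chapters 1 and 3). In the last two, $F$ is an $L$-Lipschitz function of a standard Gaussian vector and $t\ge0$.

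- *Sudakov's inequality.* If $X_1,\dots,X_n$ are centered and jointly Gaussian, with $E(X_r-X_{r'})^2\ge s^2$ for $r\ne r'$, then $E\max_rX_r\gtrsim s\sqrt{\log n}$.
- *Isoperimetry.* If $P(F>y)\le\bar\Phi(z)$, then $P(F>y+tL)\le\bar\Phi(z+t)$.
- *Concentration.* $P(F>EF+tL)\le e^{-t^2/2}$.

Given the history of any design, $f$ has the Gaussian posterior that it would have if the realized points had been fixed in advance. In particular, $\sigma_n$ depends only on the locations of those points.

LEMMA A.1. *For integers $0\le i\le i'$,*

$$\varepsilon_{i+1}\le\varepsilon_i\le2\varepsilon_{i+1},\qquad\varepsilon_i\le a_12^{-i}+2^{(i'-i+1)/2}\varepsilon_{i'}.\tag{A.1}$$

*Moreover, $\varepsilon_J/(4j)\le\Psi_N\le\varepsilon_J$ and $\varepsilon_0\le2^{j+1}j\Psi_N\le8N\Psi_N$.*

*Proof.* Undoing one halving at most doubles the sum in (2), which gives the first claim.

For the second, start from $q(i')$. While the total exceeds $i$ and two entries are positive, lower two positive entries by one, or only one entry if the total is $i+1$. There are at most $(i'-i+1)/2$ such moves, and each at most doubles the sum. If the total still exceeds $i$, only one entry is positive. Set it to $i$, which makes its term at most $a_12^{-i}$.

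Next, $\varepsilon_J\le\varepsilon_{j-1}\le4\varepsilon_{j+1}\le4j\Psi_N$, and $\varepsilon_0\le2^{j+1}\varepsilon_{j+1}\le2^{j+1}j\Psi_N$. If $u\ge J-j$, then $(u/j)\varepsilon_{j+u}\le\varepsilon_J$. If $u<J-j$, then $\varepsilon_{j+u}\le2^{J-j-u}\varepsilon_J\le j2^{-u}\varepsilon_J$, and the same bound follows. □

LEMMA A.2. *For fixed $w_k\ge0$, put $V=\sum_kw_kL_k$ and $v=\sum_kw_ka_k$. Then $EV^2\le\kappa^2v^2$, and $P\{V>bv\sqrt{\log(ec/\delta)}\}\le\delta$ for $\delta\in(0,1)$.*

*Proof.* If $a_k=0$, then $L_k=0$ almost surely, so we may discard such $k$ and assume $v>0$. For $Z_k=L_k/(ba_k)$ and $t\ge0$, integrating the tail gives $E(Z_k^2-t)_+\le ce^{-t}$. The variable $Y=V/(bv)$ is a convex combination of the $Z_k$, and $y\mapsto(y^2-t)_+$ is convex. Hence $E(Y^2-t)_+\le ce^{-t}$.

Taking $t=\log c$ gives $EY^2\le\log(ec)$. Taking $t=\log(c/\delta)$ and applying Markov's inequality gives $P(Y^2>t+1)\le\delta$. □

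Put $\omega_i=\sum_kL_k2^{-q_k(i)}$. The oscillation of $f$ on every cell of $\Pi_i$ is at most $\omega_i$, and $E\omega_i^2\le\kappa^2\varepsilon_i^2$.

LEMMA A.3. *There is a universal $C_0\ge1$ such that the following hold for every sequence $\theta_1,\dots,\theta_n$.*

*(a) For integers $i\ge0$ and $Q\ge1$, any $Q$ cells of $\Pi_i$ contain $\theta_t$ for fewer than $2Q$ indices $t$ with $\sigma_{t-1}(\theta_t)>C_0\kappa\varepsilon_i/\sqrt{\log_2(2Q)}$.*

*(b) If $i'\ge1$ and $n\le2^{i'+1}$, then $\sum_{t=2}^n\sigma_{t-1}(\theta_t)\lesssim\kappa\big(a_1\sqrt{i'}+2^{i'}\varepsilon_{i'}/\sqrt{i'}\big)$.*

*For a sequence in the slice on $I$, the same statements hold with $\Pi_i(I)$ and $\varepsilon_i(I)$.*

*Proof.* Both claims concern only locations, so we regard the sequence as fixed.

(a) Call the threshold $s_0$, and suppose that there are $2Q$ such indices. At least $Q$ of them, say $t$, have an earlier index $t'$ in the same cell. Put $X_t=f(\theta_t)-f(\theta_{t'})$.

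For $r<t$, both $X_t$ and $X_t-X_r$ equal $f(\theta_t)$ minus a linear combination of earlier values. Their variances therefore exceed $s_0^2$. Sudakov's inequality for these $Q$ variables and zero gives

$$s_0\sqrt{\log(Q+1)}\lesssim E\omega_i\le\kappa\varepsilon_i.$$

This is impossible if $C_0$ is large enough.

(b) Sort the summands in decreasing order. The largest is at most $\kappa\varepsilon_0$, because $|f(\theta_t)-f(\theta_1)|\le\omega_0$. By (a) with $Q=2^i$, those of rank in $[2^{i+1},2^{i+2})$ are at most $C_0\kappa\varepsilon_i/\sqrt{i+1}$. The sum is thus at most $C\kappa\sum_{i\le i'}2^i\varepsilon_i/\sqrt{i+1}$. By (A.1),

$$2^i\varepsilon_i\le a_1+2^{(i+i'+1)/2}\varepsilon_{i'},\tag{A.2}$$

and the claim follows.

For a slice, apply the same argument to the restriction of $f$. □

## B. Proof of Theorem 4.1

Let $\Gamma_n$ contain one point of the slice in each cell of $\Pi_{i_n}(I)$. Consider the event that, for all $n$,

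$$f(\theta_n)\le\mu_{n-1}(\theta_n)+\sqrt{\beta_n}\,\sigma_{n-1}(\theta_n)\quad\text{and}\quad f\ge\mu_{n-1}-\sqrt{\beta_n}\,\sigma_{n-1}\ \text{ on }\Gamma_n.$$

It fails with probability at most $\sum_n(2^{i_n}+1)e^{-\beta_n/2}/2\le\delta/2$. On this event, the choice of $\theta_n$ gives

$$f(\theta_n)\le\min_{\Gamma_n}f+2\sqrt{\beta_n}\,\sigma_{n-1}(\theta_n).$$

Let $q^I(i)$ be the allocation that defines $\Pi_i(I)$. Project a minimizer of $f$ onto the slice and move to the grid point of its cell. This shows that

$$\min_{\Gamma_n}f-\min_\Theta f\le\sum_{k\in I}L_k2^{-q^I_k(i_n)}+\sum_{k\notin I}L_k.$$

If $i_1=0$, the right side for $n=1$ already bounds the regret of the first round. Sum over $n$ and apply Lemma A.2 once, with $\delta/2$. This proves (a).

For (b), take $i_n=\lfloor\log_2n\rfloor$, so that $i_1=0$. We have $\beta_N\lesssim J\log(2/\delta)$, and Lemma A.3(b) with $i'=J$ bounds the first sum in (4). By (A.2),

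$$\sum_{n\le N}\varepsilon_{i_n}(I)\le\sum_{i\le J}2^i\varepsilon_i(I)\lesssim a_1J+N\varepsilon_J(I).$$

This gives (5). □

## C. Proof of Theorem 4.2

The following lemma controls the loss from pruning.

LEMMA A.4. *Let $(X_x)_{x\in U}$ be a finite Gaussian vector with arbitrary means and with standard deviations at most $s_0$. Partition $U$ into $K>M\ge3$ blocks, and let $S$ be a union of $M$ blocks that minimizes $E\min_SX$. Then, for $t\ge0$,*

$$P\Big(\min_SX-\min_UX>\frac{2s_0(1+t)}{z(1/M)}\Big)\le\frac KM\,e^{-t}.$$

*Proof.* Put $z=z(1/M)>0$ and $\eta=2s_0/z$. A difference $F$ of minima of $X$ over two subsets is a $2s_0$-Lipschitz function of a standard Gaussian vector. Since $\bar\Phi(z+t/z)\le e^{-t}\bar\Phi(z)$, isoperimetry gives

$$P(F>y)\le1/M\quad\Longrightarrow\quad P(F>y+t\eta)\le e^{-t}/M.\tag{A.3}$$

Fix a block $A$ outside $S$, and put $S^+=S\cup A$. For the $M+1$ blocks $A'$ of $S^+$, the events $\{\min_{S^+\setminus A'}X>\min_{A'}X\}$ are disjoint. One of them therefore has probability at most $1/M$. For that block $A'$, integrating (A.3) with $y=0$ yields

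$$E\min_{S^+\setminus A'}X-E\min_{S^+}X=E\Big(\min_{S^+\setminus A'}X-\min_{A'}X\Big)_+\le\frac\eta M.$$

The set $S^+\setminus A'$ is a union of $M$ blocks. The optimality of $S$ thus gives

$$E\Big(\min_SX-\min_AX\Big)_+=E\min_SX-E\min_{S^+}X\le\frac\eta M.$$

By Markov's inequality, $P(\min_SX-\min_AX>\eta)\le1/M$. Apply (A.3) with $y=\eta$, and take a union bound over $A$. □

We now prove the theorem. The partition $\Pi_{2j}$ splits at most $2j\le2\lceil\log_2N\rceil$ parameters, which gives the claim about the slice.

Every design has $R_N\le N\omega_0$. If $j$ is bounded by a universal constant, then $\varepsilon_0\lesssim\Psi_N$, and the theorem follows from Lemma A.2. We may therefore assume that $j$ exceeds a large universal constant.

Put $T=j\lambda$, so that $\sqrt j\,s=BT$. By (3) and Lemma A.1,

$$\kappa\varepsilon_{j+u}\le\frac Tu\ \ (1\le u\le j),\qquad\kappa\varepsilon_j\le2T,\qquad\kappa\varepsilon_0\le2MT,\qquad MT\le4N\lambda.\tag{A.4}$$

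Let $f_\Gamma=\min_\Gamma f$, and call $f(\theta_n)-f_\Gamma\ge0$ the *excess* of round $n$. Then $R_N$ is at most $N\omega_{2j}$ plus the total excess of the first $N$ rounds. We analyze the algorithm without the cutoff at $N$, since counting further rounds only increases the bound.

*The confidence event.* Except possibly for the last evaluation of Step 2, Steps 2–5 evaluate only new points of $\Gamma$. They therefore take at most $M^2+1$ rounds. Let $\mathcal E$ be the event that $|f-\mu_n|\le4\sqrt j\,\sigma_n$ on $\Gamma$ for all $n\le M^2+1$. Then

$$P(\mathcal E^c)\le(M^2+2)M^2e^{-8j}\le M^{-4},\qquad E[\omega_0;\mathcal E^c]\le\frac{2T}{M}\le2\lambda,\tag{A.5}$$

where the second bound uses the Cauchy–Schwarz inequality and (A.4). Statements below about values of $f$ are made on $\mathcal E$. Probabilities and expectations are not conditioned on $\mathcal E$.

*Step 2.* Let $y$ minimize $f$ over $\Gamma$, and let $x$ be the point selected in some round. Comparing their acquisition values gives

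$$f(x)-f_\Gamma+4\sqrt j\,\sigma(y)\le12\sqrt j\,\sigma(x).$$

By Lemma A.3(a) with $i=j$ and $Q=M$, fewer than $2M$ rounds have $\sigma(x)>s/3$. Step 2 thus has at most $2M$ rounds. By Lemma A.3(b), their total excess is at most $\omega_0+C(\kappa a_1j+MT)$.

The last round shows that $y\in\Gamma_1$. It also shows that the best value $m_1$ at the end of Step 2 satisfies $m_1-f_\Gamma\le4BT$.

*Step 3.* A point evaluated in this step has $f(x)\le m+5\sqrt j\,s$, so its excess is at most $9BT$.

Given the past, each evaluation lowers $m$ by more than $\lambda$ with probability at least $\bar\Phi(\sqrt j)$. The total decrease is at most $m_1-f_\Gamma$. By (A.5), the number $N_3$ of rounds in Step 3 satisfies

$$\lambda\,\bar\Phi(\sqrt j)\,EN_3\le E(m_1-f_\Gamma)\le5BT.$$

We have $\bar\Phi(\sqrt j)\gtrsim e^{-j/2}/\sqrt j$ and $M=e^{j\log2}$. For large $j$, it follows that $EN_3\le Me^{-j/10}$ and $z(1/M)\ge\sqrt j$. When the step ends,

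$$\bar\mu(x)\ge\bar m-\lambda+\sqrt j\,\bar\sigma(x)\qquad\text{for all }x\in\Gamma_1.\tag{A.6}$$

*Step 4.* Let $W=\max_u(\min_{S_u}f-\min_{U_u}f)$, where an empty $U_u$ contributes zero. The set $U_u$ has at most $2^uM$ blocks. Apply Lemma A.4 to the posterior at the end of Step 3, with $s_0=s/u$ and $t=u(1+\tau)$. Since $s/z(1/M)\le B\lambda$, we obtain, for $\tau\ge0$,

$$P\{W>2B\lambda(2+\tau)\}\le\sum_{u\ge1}(2/e)^ue^{-\tau}\le3e^{-\tau}.\tag{A.7}$$

The summability over $u$ is what prevents a loss of one factor per resolution.

A point of $\Gamma_1$ that lies in no $U_u$ has $\bar\sigma\le s/j$. By (A.6), its loss is at least $\bar m-(1+4B)\lambda$. Put $f_S=\min\{\bar m,\min_Sf\}$, with $\min\emptyset=\infty$. Since $y\in\Gamma_1$,

$$f_S-f_\Gamma\le W+(1+4B)\lambda.$$

*Steps 5 and 6.* A point evaluated in Step 5 has a lower confidence bound of at most $f_S$. Hence

$$f(x)\le f_S+8\sqrt j\,\sigma(x).\tag{A.8}$$

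However Step 5 ends, the best value is then at most $f_S+8B\lambda$. This also bounds the loss in Step 6 and in a final round of Step 5 with $\sigma(x)\le s/j$.

It remains to count the evaluations in $S_u$ with $\sigma(x)>s/j$. Each of them exceeds $f_S$ by at most $8BT/u$. Put $s_u=C_0T/(u\sqrt j)$. The set $S_u$ lies in $M$ cells of $\Pi_{j+u}$. By Lemma A.3(a) and (A.4), fewer than $2M$ of its evaluations have $\sigma(x)>s_u$.

For an evaluation in $S_u$ with $\sigma(x)\le s_u$, (A.8) gives $f(x)\le\bar m+BT/(8u)$. On the other hand, (A.6) gives $\bar\mu(x)>\bar m-T/u+BT/(2u)$. Therefore $x$ lies in a block $A\subset S_u$ with

$$\max_A(\bar\mu-f)>(B/4+1)\,T/u.$$

Call such a block *exceptional*, and let $Q_u$ be the number of exceptional blocks in $S_u$.

For a fixed design, $f$ is the sum of its posterior mean and an independent residual, and both are centered. By Jensen's inequality, the expected oscillation of the residual on a set is at most that of $f$. Conditionally on the history at the end of Step 3, the variable $\max_A(\bar\mu-f)$ therefore has mean at most $\kappa\varepsilon_{j+u}\le T/u$. It is also an $(s/u)$-Lipschitz function of a standard Gaussian vector. By concentration, $A$ is exceptional with conditional probability at most $e^{-j/32}$. Hence $EQ_u\le Me^{-j/32}$.

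Put $v=\lfloor j/32\rfloor\ge j/64$. Each block lies in one cell of $\Pi_j$, so the exceptional blocks of $S_u$ meet at most $2^vQ_u$ cells of $\Pi_{j+v}$. Apply Lemma A.3(a) with $i=j+v$ and $Q=M+2^vQ_u$. Its threshold is at most $C_0T/(v\sqrt j)\le s/j$. Thus fewer than $2Q$ evaluations with $\sigma(x)>s/j$ fall in these blocks.

In total, $S_u$ receives at most $4M+2^{v+1}Q_u$ evaluations with $\sigma(x)>s/j$.

*Conclusion.* Put $Z=N_3+\sum_u2^vQ_u$. For large $j$,

$$EZ\le Me^{-j/10}+jM(2/e)^{j/32}\le Me^{-j/200}.$$

Since $u$ runs over powers of two, $\sum_u1/u\le2$. Adding the contributions of all steps gives, on $\mathcal E$,

$$R_N\le N\omega_{2j}+\omega_0+NW+C(\kappa a_1j+MT+ZT+N\lambda).$$

On $\mathcal E^c$, use $R_N\le N\omega_0$. Taking expectations and applying (A.4), (A.5) and (A.7) proves (6).

For the high-probability statement, note that $N\le4^j$. Hence $P(\mathcal E^c)+P(Z>M)\le N^{-c_0}/2$ for a universal $c_0>0$. If $\delta\ge N^{-c_0}$, bound $\omega_0$, $\omega_{2j}$ and $W$ by Lemma A.2 and (A.7), each with failure probability $\delta/6$. Algorithm 1 then satisfies the claim.

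If $\delta<N^{-c_0}$, then $\ell=\log(2/\delta)\gtrsim j$. Run the sliced LCB design on the set $I$ of parameters split by $\Pi_{2j}$. Take $i_1=0$, $i_n=2j$ for $n\ge2$, and $\beta_n=2\log\{M^2\pi^2n^2/(3\delta)\}$, which is at most $C\ell$ for $n\le N$. For $i\le2j$, we have $\varepsilon_i(I)+\sum_{k\notin I}a_k=\varepsilon_i$. Theorem 4.1(a) and Lemmas A.3(b) and A.1 now give, with probability at least $1-\delta$,

$$R_N\lesssim\kappa\sqrt\ell\,\Big(a_1\sqrt j+\frac{N\varepsilon_J}{\sqrt j}+\varepsilon_0+N\varepsilon_{2j}\Big)\lesssim\kappa\ell\,(a_1+N\Psi_N).\qquad\square$$

## D. Proof of Theorem 4.3

Consider the event that

- $\omega_i\le e_i$ for $1\le i\le J$;
- $\omega_0\le b\varepsilon_0\sqrt{\log(4ec/\delta)}$;
- $h$ is injective on the at most $J$ parameters split by $\Pi_J$.

By Lemma A.2 and a union bound, this event fails with probability at most $\sum_i\delta_i+\delta/4+J^2/(2H)\le3\delta/4$. We work on it from now on.

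*Reduction to $g$.* In coordinate $l$, the function $g$ is Lipschitz with constant $L'_l=\sum_{k:h(k)=l}L_k$. Matching a minimizer of $f$ on the split parameters shows that $g^*=\min g\le\min f+e_J$.

Fix $i$. Put $q'_{h(k)}=q_k(i)$ for each parameter $k$ split by $\Pi_i$, and put $q'_l=0$ for all other $l$. The numbers $w_l=L'_l2^{-q'_l}$ then sum to at most $\omega_i\le e_i$.

Let $p^*_l(i)$ be the least integer $p\ge0$ with $L'_l2^{-p}\le t_i$. It is nondecreasing in $i$, because $t_i$ is nonincreasing. We claim that

$$\sum_lp^*_l(i)\le i,\qquad\sum_l\min(L'_l,t_i)\le3e_i.\tag{$*$}$$

Indeed, $\max\{0,\lceil\log_2x\rceil\}\le x$ for $x>0$. Hence $p^*_l(i)\le q'_l-1+2w_l/t_i$ for the $D_i$ indices with $q'_l\ge1$, and $p_l^*(i)\le w_l/t_i$ for the others. The first sum is therefore at most $i-D_i+2e_i/t_i=i$. The second is at most $D_it_i+e_i=3e_i$.

Fix a minimizer of $g$, and let $A_i$ be the cell containing it in the dyadic partition with depths $p^*(i)$. These cells are nested. By $(*)$, $A_i$ has volume at least $2^{-i}$, and $g\le g^*+3e_i$ on it.

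The candidates are independent of $f$ and $h$. Level $i$ thus has a candidate in $A_i$, except with probability $\delta_i$. Assume that this holds for all $i$. The total failure probability is at most $\delta$.

*The searches.* Consider a search at level $i$, and put $t=t_{i-1}$. For an index interval $\Lambda$, let $\nu(\Lambda)=\sum_{l\in\Lambda}\min(L'_l,t)$. Then

$$\min\{\text{increment of }\Lambda,\ t\}\le\nu(\Lambda).$$

This is clear if some $l\in\Lambda$ has $L'_l>t$. Otherwise it follows from the Lipschitz bound.

If the search found no index, the terminal intervals would partition $(0,H]$ and each would have increment at most $t$. By $(*)$, this would give $g(x)-g(y)\le3e_{i-1}$, contrary to the condition that triggered the search. Hence an index is returned.

Every bisected interval has $\nu\ge t$, so at most $3e_{i-1}/t\le3J/2$ intervals are bisected at each depth. A search therefore costs at most $(3J/2)\log_2H$ evaluations.

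The points $x$ and $y$ share a learned cell, so the returned index satisfies $L'_l2^{-p_l}>t$. This means that $p_l<p^*_l(i-1)$ before the update. By induction, $p\le p^*(i-1)$ coordinatewise throughout level $i$. By $(*)$, there are at most $J$ searches in all.

*The candidates.* We show by induction that every candidate of level $i$ in $A_i$ is evaluated and survives. At level one, all candidates are evaluated. For $i>1$, the set $A_{i-1}$ contains both the candidate and a survivor of level $i-1$. It lies within one learned cell, because $p\le p^*(i-1)$. The candidate is therefore evaluated. In either case it survives, since its value is at most $g^*+3e_i$.

It follows that all survivors of level $i$ have values at most $g^*+6e_i$. An evaluated candidate of level $i>1$ that triggers no search has value at most $g^*+9e_{i-1}$. The point repeated in Step 3 has value at most $g^*+3e_J$. Every other evaluation has regret at most $\omega_0$. Thus

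$$R_N\le4Ne_J+9\sum_{i=2}^Jn_ie_{i-1}+\omega_0\Big(n_1+J+\tfrac32J^2\log_2H\Big).$$

Finally,

$$n_ie_{i-1}\lesssim\kappa\{\log(2/\delta)\log(J-i+2)\}^{3/2}\,2^{i-1}\varepsilon_{i-1}.$$

By (A.2) with $i'=J$, the sum over $i$ is at most $C\kappa\{\log(2/\delta)\}^{3/2}(N\varepsilon_J+a_1J^3)$. The last term is at most $C\kappa\{\log(2/\delta)\}^{3/2}\varepsilon_0J^3$. This proves (7). □

## E. Proofs of Theorem 4.4 and Corollary 4.5

LEMMA A.5. *Let $i\ge0$, $K=2^i$ and $r=\varepsilon_i/24$. There are smooth functions $\phi_1,\dots,\phi_K$ on $\Theta$ with disjoint supports such that $0\le\phi_v\le r/4=\max_\Theta\phi_v$ and $|\partial\phi_v/\partial\theta_k|\le a_k$.*

*Proof.* Write $\|x\|_a=\sum_ka_k|x_k|$, $w_k=a_k2^{-q_k(i)}$ and $w=\max_kw_k$. The greedy rule implies that $w_k\ge w/2$ whenever $q_k(i)\ge1$. Treating the cases $q_k(i)\ge1$ and $q_k(i)=0$ separately gives

$$1+4a_k/w\ge2^{q_k(i)+w_k/w}.$$

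If $U$ is uniform on $[0,1]$, $x\in[0,1]$ and $t>0$, then

$$Ee^{-t|U-x|}\le\frac{1-e^{-t/2}}{t/2}\le\frac1{1+t/4}.$$

By Markov's inequality, a closed $\|\cdot\|_a$-ball of radius $r$ centered in $\Theta$ covers a volume of at most

$$e^{16r/w}\prod_k(1+4a_k/w)^{-1}\le e^{2\varepsilon_i/(3w)}\,2^{-i-\varepsilon_i/w}\le2^{-i}.$$

We can therefore choose points $x_1,\dots,x_K\in\Theta$ one after another, with mutual distances above $r$.

Let $\eta=r/(12\varepsilon_0)$ and $\chi(t)=\sqrt{t^2+\eta^2}-\eta$. Then $\chi\ge0$, $\chi(0)=0$, $\chi(t)\ge|t|-\eta$ and $|\chi'|\le1$. Take a smooth nonincreasing $\psi$ with $|\psi'|\le1$, $\psi(0)=r/4$ and $\psi=0$ on $[r/3,\infty)$. Define

$$\phi_v(\theta)=\psi\Big(\sum_ka_k\chi(\theta_k-x_{v,k})\Big).$$

The support of $\phi_v$ lies within distance $5r/12$ of $x_v$, and all the claims follow. □

With independent standard normal variables $X_v$, define the prior

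$$f=-\frac{b}{\sqrt{2(i+1)}}\sum_{v=1}^KX_v\phi_v.\tag{A.9}$$

Because the supports are disjoint, $P(L_k>ba_kt)\le2^ie^{-(i+1)t^2}$. This is at most $e^{-t^2}$ when $t^2\ge\log2$, and otherwise $2e^{-t^2}\ge1$. Assumption 4.1 thus holds for $c\ge2$.

Put $\tau=br/\{4\sqrt{2(i+1)}\}$, so that $\min f\le-\tau\max_vX_v$. An evaluation in the support of $\phi_v$ reveals at most $X_v$. List the amplitudes as $Y_1,\dots,Y_K$ in the order of the first visits during the $N$ rounds, followed by the unvisited ones in a fixed order. Each next index is determined by earlier amplitudes and independent randomization. Hence the $Y_t$ are independent standard normal variables.

For $i\ge5$, the event $\max_vX_v\ge z(4/K)$ has probability at least $1-e^{-4}$. Also $z(4/K)\asymp\sqrt i$.

*Proof of Theorem 4.4(a).* Let $u$ attain the maximum in (3). Use (A.9) with $i=j+u+5$, and put $n_0=u2^j\le K$. Then $i\asymp j$ and $r\asymp\varepsilon_{j+u}$. With probability at least $1/2-1/8-e^{-4}>1/4$, all of the following hold:

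- $\max_vX_v\ge z(4/K)$;
- $\max_{t\le n_0}Y_t\le z(1/(8n_0))$;
- at least half of $Y_1,\dots,Y_{n_0}$ are nonpositive.

Suppose that the design visits at least $n_0$ supports. Then at least $n_0/2$ rounds have $f\ge0$, and

$$R_N\ge\frac{n_0}2\,\tau\,z(4/K)\gtrsim u2^jbr\gtrsim Nb\,\Psi_N.$$

Suppose instead that it visits fewer. Then every round has regret at least $\tau\{z(4/K)-z(1/(8n_0))\}$. The normal hazard rate at $x\ge0$ is at most $x+1$, so

$$z(4/K)-z(1/(8n_0))\ge\frac{\log\{K/(32n_0)\}}{z(4/K)+1}=\frac{\log(2^u/u)}{z(4/K)+1}\gtrsim\frac u{\sqrt j}.$$

Again $R_N\gtrsim Nbru/j\gtrsim Nb\,\Psi_N$. □

*Proof of Theorem 4.4(b).* Apply Lemma A.5 with $i=J+2$, so that $K>2N$ and $r\asymp\varepsilon_J$. When it is run on the zero function, the design visits at most $N$ supports. Some support $v$ is therefore missed with probability at least $1/2$.

Take $f=-bX\phi_v/\sqrt2$ with $X$ standard normal, which satisfies Assumption 4.1. The run on $f$ agrees with the run on zero until this support is visited. With probability at least $\bar\Phi(0.6)/2>1/8$, the support is missed and $X\ge0.6$. In that case $R_N\gtrsim Nb\,\varepsilon_J$. □

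*Proof of Theorem 4.4(c).* Use (A.9) with $i=J+5$, constructed from the parameters in $I$ alone. Put $\beta_n^0=2\log\{\pi^2n^2/(3\delta)\}\le\beta_n$. The event that $Y_t<\sqrt{\beta^0_t}$ for all $t\le N$ fails with probability at most $\delta/4$.

In round $n$, the lower confidence bound equals $-\tau\sqrt{\beta_n}$ at the center of each unvisited support. On the event just described, it is strictly larger on every visited support and outside the supports. By induction, LCB visits a new support in every round.

With probability at least $1/2-1/4-e^{-4}>1/8$, we also have $\max_vX_v\ge z(4/K)$, and at least half of $Y_1,\dots,Y_N$ are nonpositive. Then $R_N\ge N\tau z(4/K)/2\gtrsim Nb\,\varepsilon_J(I)$. □

*Proof of Theorem 4.4(d).* Take $f(\theta)=(bX/\sqrt2)\sum_{k\notin I}a_k(\theta_k-\theta_{0,k})$ with $X$ standard normal. This prior satisfies Assumption 4.1 and vanishes on the slice. One of $\sum_{k\notin I}a_k\theta_{0,k}$ and $\sum_{k\notin I}a_k(1-\theta_{0,k})$ is at least $\sum_{k\notin I}a_k/2$. For the corresponding sign of $X$, we have $\min f\le-b|X|\sum_{k\notin I}a_k/\sqrt8$, which gives the claim. □

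*Proof of Corollary 4.5.* The inequality of arithmetic and geometric means gives $\varepsilon_J\ge2\sqrt{a_1a_2/N}$. The hypothesis implies $a_1/a_2\lesssim N/(\log N)^6$. By (A.1),

$$\varepsilon_0\le a_1+\sqrt{2N}\,\varepsilon_J\lesssim\sqrt{Na_1/a_2}\;\varepsilon_J\lesssim\frac{N\varepsilon_J}{(\log N)^3}.$$

The additive term in (7) is therefore at most $C\varepsilon_J$. Since $a_1\le\varepsilon_0$ and $\varepsilon_J\le4j\Psi_N$, the additive term in (6) is at most $C\Psi_N$. The corollary now follows from Theorems 4.2, 4.3 and 4.4(a), (b). □
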